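\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amssymb,amsmath}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\db}{\bar d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cqfd}{\hfill$\square$\medskip}

\begin{document}
\begin{frontmatter}

\title{Stationary negatively associated Hilbertian processes are Bernoulli}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that every strictly stationary negatively associated sequence with values in a separable Hilbert space is isomorphic to an i.i.d.\ sequence. No moment, covariance or mixing condition is needed, and the same holds for random fields on any countably infinite amenable group. The main new tool is a Gaussian concentration inequality for Lipschitz functions of negatively associated binary variables of which a random half has been erased.
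\end{abstract}

\end{frontmatter}

\section{Introduction}

\noindent Limit theorems for kernel estimators with dependent functional data are usually obtained by cutting the sample into long blocks and treating these as independent. This is done by \cite{Masry} under strong mixing, and by \cite{Douge} for quasi-associated Hilbertian processes. In both papers the comparison with independent blocks concerns the characteristic function of one particular sum.

Here we ask whether the data themselves can be coupled with independent blocks. For stationary finite-valued sequences, this is possible with an arbitrarily small proportion of errors exactly when the sequence is a function of an i.i.d.\ sequence \citep{Shields}. A representation by i.i.d.\ variables is also the starting assumption of another standard approach to functional time series \citep{HK}.

Quasi-association \citep{BS} was designed to cover three families: Gaussian, positively associated and negatively associated variables. Members of the first two families need not even be ergodic. We show that every stationary member of the third is an invertible recoding of an i.i.d.\ process.

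Let $\mathcal{E}$ be a separable real Hilbert space with orthonormal basis $\{e_j\}$. The regression setting of \cite{Douge} corresponds to $\mathcal{E}=\mathcal{H}\times\mathbb{R}$, and the choice $\mathcal{E}=\mathbb{R}$ is allowed. We consider $\mathcal{E}$-valued processes $Z=(Z_t)_{t\in\Gamma}$ indexed by a countable group $\Gamma$, written multiplicatively, the main cases being $\mathbb{Z}$ and $\mathbb{Z}^d$. Put $Z_t^j:=\langle Z_t,e_j\rangle$. The next notion is due to \cite{JP}, and its Hilbertian form to \cite{KKH}.

\begin{definition}\label{defNA}
The process $Z$ is negatively associated if
\[
\mathrm{Cov}\big(f(Z_t^j,\ t\in I,\ j\le p),\ g(Z_t^j,\ t\in J,\ j\le p)\big)\le 0
\]
for all $p$, all disjoint finite sets $I,J\subset\Gamma$, and all bounded Borel functions $f,g$ that are nondecreasing in each argument. The same definition applies to a finite family of random vectors.
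\end{definition}

\begin{definition}
A process $Z$ is a factor of a process $\xi$ if, for some measurable $\Phi$, one has $Z_t=\Phi\big((\xi_{ts})_{s\in\Gamma}\big)$ almost surely for all $t$. It is Bernoulli if there is an i.i.d.\ process $\xi$, with values in a standard Borel space, such that $Z$ and $\xi$ are factors of each other.
\end{definition}

The Bernoulli property is known for absolutely regular finite-valued sequences \citep{FO}; see \citet[Section 2.7]{Bradley} for its relation to other mixing conditions. Under negative dependence, it was proved for invariant determinantal processes by \cite{LS} on $\mathbb{Z}^d$ and by \cite{LT} on amenable groups. For binary sequences that are strongly Rayleigh, or have negative regression, it follows from the concentration inequalities of \cite{PP} and \cite{GV} together with a theorem of \cite{MS}. For negative association alone, the closest result we know is that of \cite{ABZ}: binary sequences with summable covariances have a trivial tail $\sigma$-field. Tail triviality does not in general imply the Bernoulli property.

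The concentration inequalities just quoted rely on forms of negative dependence that survive conditioning, and negative association does not survive it. Gaussian concentration of Lipschitz functions under negative association alone was conjectured by Mossel \citep[see][]{PP}. We do not prove that conjecture. We prove that its conclusion holds once a random half of the variables has been erased. We then use the decomposition theorem of \cite{Austin} to show that, for a stationary process, one half is enough: a number $\delta$ that measures the failure of the Bernoulli property must satisfy $\delta\le\delta/2$.

Given a finite $K\subset\Gamma$ and $\eta>0$, a nonempty finite set $\Lambda\subset\Gamma$ is called $(K,\eta)$-invariant if $|\Lambda s\setminus\Lambda|\le\eta|\Lambda|$ for all $s\in K$. The group is amenable if such sets exist for every $(K,\eta)$. A statement holds for \emph{sufficiently invariant} $\Lambda$ if it holds for all $(K,\eta)$-invariant $\Lambda$, for some $(K,\eta)$. The symbols $\lim_\Lambda$ and $\limsup_\Lambda$ are understood in this sense. Long intervals of $\mathbb{Z}$ and large cubes of $\mathbb{Z}^d$ are sufficiently invariant.

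\section{Assumptions and main results}

\noindent The following conditions will be used.\medskip

\noindent\textbf{Assumptions}
\begin{itemize}
\item[A1 (i)] $\Gamma$ is a countably infinite amenable group.
\item[(ii)] $Z$ is strictly stationary: $(Z_{st})_{t\in\Gamma}$ has the same law as $Z$ for all $s\in\Gamma$.
\item[A2] $Z$ is negatively associated.
\item[A3 (i)] $Z$ is associated: the covariance in Definition \ref{defNA} is nonnegative for all finite $I,J$, disjoint or not.
\item[(ii)] For all $j$, $q\in\mathbb{Q}$ and $\eps>0$ there is $\tau>0$ such that, for sufficiently invariant $\Lambda$,
\[
P\Big(\sum_{t\in\Lambda}\big(\mathbf{1}_{\{Z_t^j>q\}}-P(Z_t^j>q)\big)\ge\eps|\Lambda|\Big)\le e^{-\tau|\Lambda|}.
\]
\end{itemize}

\noindent Assumption A2 places no restriction on the law of a single observation. Assumption A3 appears only in Proposition \ref{propPA}.

\begin{theorem}\label{main}
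Under (A1) and (A2), the process $Z$ is Bernoulli.
\end{theorem}

\noindent The proof also gives a coupling form of the blocking method. The number of blocks is arbitrary, and no gaps between them are required.

\begin{corollary}\label{blocks}
Assume (A1) and (A2), and let $\eps>0$. There is a pair $(K,\eta)$ with the following property. For all $k$ and all disjoint $(K,\eta)$-invariant sets $Q_1,\dots,Q_k$, with union $\Lambda$, one can construct on an enlarged probability space independent blocks $(Z^*_t)_{t\in Q_b}$, $1\le b\le k$, each distributed as $(Z_t)_{t\in Q_b}$, such that
\[
\frac{1}{|\Lambda|}\sum_{t\in\Lambda}\E\min\big(\|Z_t-Z_t^*\|,1\big)\le\eps .
\]
When $\Gamma=\mathbb{Z}$, this applies to all families of disjoint intervals whose lengths exceed a number depending only on $\eps$ and the law of $Z$.
\end{corollary}

\noindent The next result involves no stationarity. For a word $x=(x_1,\dots,x_k)$ and a set $I\subset\{1,\dots,k\}$, let $x^I$ be the word obtained by replacing $x_b$ with a blank symbol $*$ for every $b\notin I$.

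\begin{theorem}\label{half}
Let $V=(V_1,\dots,V_k)$ be a negatively associated family of random vectors in $\{0,1\}^M$. Let $I$ be a uniformly distributed subset of $\{1,\dots,k\}$, independent of $V$. Suppose that $f:(\{0,1\}^M\cup\{*\})^k\to\mathbb{R}$ changes by at most $1$ when one of its $k$ arguments is changed. Then
\[
\log\E\exp\Big(\lambda\big(f(V^I)-\E f(V^I)\big)\Big)\le 2(M+1)^2k\lambda^2,\qquad\lambda\in\mathbb{R}.
\]
In particular, for $M=1$ and $u>0$, $P\big(f(V^I)-\E f(V^I)\ge u\big)\le e^{-u^2/(32k)}$.
\end{theorem}

\noindent Positive association alone is not sufficient in Theorem \ref{main}, as a nondegenerate constant sequence shows. With an exponential bound it is, and the argument is much easier because $I$ and $J$ may overlap.

\begin{proposition}\label{propPA}
The conclusions of Theorem \ref{main} and Corollary \ref{blocks} also hold under (A1) and (A3).
\end{proposition}

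\noindent It would not be enough in Theorem \ref{main} to impose A2 on sets of bounded size, since there are mixing $k$-wise independent sequences of zero entropy for every $k$ \citep{Flaminio}. The coding in Theorem \ref{main} is not claimed to be causal, and we obtain no rate in Corollary \ref{blocks}. We do not decide whether every stationary quasi-associated sequence with summable covariances is Bernoulli.

\section{Proofs}

\noindent We begin with Theorem \ref{half}. Four lemmas on finite-valued processes then lead to the other results.\medskip

\noindent\textbf{Proof of Theorem \ref{half}.} We make $f$ monotone by adding a linear function, as in \cite{Newman}, and iterate an inequality between Laplace transforms at $\lambda$ and $2\lambda$, as in \cite{AS}.

Write $\E_I$ for expectation over $I$ alone. The bounded differences inequality \citep{McDiarmid} states that, if $\phi(I)$ changes by at most $\ell$ when one element is added to or removed from $I$, then
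\begin{equation}\label{bd}
\log\E_I e^{\phi(I)}\le\E_I\phi(I)+k\ell^2/8 .
\end{equation}
Put $a:=M+1$. Let $S(x,I)$ be the total number of ones in the vectors $x_b$, $b\in I$, and set
\[
g(x,I):=f(x^I)+S(x,I)-\E\big(f(V^I)+S(V,I)\big).
\]
For fixed $I$, the function $g(\cdot,I)$ depends only on $(x_b)_{b\in I}$. It is nondecreasing, because turning one of these bits from $0$ to $1$ raises $S$ by $1$ and lowers $f$ by at most $1$. For fixed $x$, adding or removing an element of $I$ changes $g$ by at most $a$. Define
\[
\bar g(x):=\E_I\,g(x,I),\qquad\psi(\lambda):=\log\E e^{\lambda\bar g(V)},\qquad m_\lambda(J):=\E e^{\lambda g(V,J)},
\]
where $J$ is a nonrandom subset of $\{1,\dots,k\}$. Applying (\ref{bd}) for each value of $V$ gives
\begin{equation}\label{e1}
\log\E_I\,m_\lambda(I)\le\psi(\lambda)+ka^2\lambda^2/8 .
\end{equation}

The complement $I^c$ has the same law as $I$. By Jensen's inequality,
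\[
e^{2\lambda\bar g(x)}\le\E_I\big(e^{\lambda g(x,I)}e^{\lambda g(x,I^c)}\big).
\]
For fixed $I$, the two factors on the right depend on disjoint sets of variables and are monotone in the same direction. Negative association and the Cauchy--Schwarz inequality therefore give
\[
e^{\psi(2\lambda)}\le\E_I\big(m_\lambda(I)\,m_\lambda(I^c)\big)\le\E_I\,m_\lambda(I)^2 .
\]
The function $2\log m_\lambda(I)$ changes by at most $2a|\lambda|$ when one element of $I$ is changed. Using (\ref{bd}), the concavity of the logarithm and (\ref{e1}), we obtain
\[
\psi(2\lambda)\le 2\,\E_I\log m_\lambda(I)+\tfrac12ka^2\lambda^2\le2\psi(\lambda)+\tfrac34ka^2\lambda^2 .
\]
After $n$ iterations,
\[
\psi(\lambda)\le2^n\psi(2^{-n}\lambda)+\tfrac{3}{16}ka^2\lambda^2\sum_{i=0}^{n-1}2^{-i}.
\]
Since $\psi(0)=\psi'(0)=0$, letting $n\to\infty$ yields $\psi(\lambda)\le\frac38ka^2\lambda^2$. Hence, by (\ref{e1}),
\begin{equation}\label{e2}
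\log\E e^{\lambda g(V,I)}\le\tfrac12ka^2\lambda^2,\qquad\lambda\in\mathbb{R}.
\end{equation}
Let $g_0$ be the function $g$ corresponding to $f=0$. It also satisfies (\ref{e2}), and $f(V^I)-\E f(V^I)=g(V,I)-g_0(V,I)$. The Cauchy--Schwarz inequality and (\ref{e2}) at $\pm2\lambda$ give the first assertion. The second follows from Markov's inequality with $\lambda=u/(16k)$.\cqfd

Denote by $H$ the Shannon entropy and by $D$ the relative entropy. For laws $\nu,\nu'$ on words of a given length, $W(\nu,\nu')$ is the least expected number of differing letters over all couplings, and $\db(\nu,\nu')$ is $W(\nu,\nu')$ divided by the length. Both are jointly convex metrics.

In the setting of Theorem \ref{half}, let $\mu$ be the law of $V$. For any law $\nu$ on $(\{0,1\}^M)^k$, let $\nu^*$ be the law of $x^I$ when $x$ has law $\nu$ and is independent of $I$. For $f$ as in the theorem and $\lambda>0$, the entropy inequality gives
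\[
\lambda\big(\nu^*(f)-\mu^*(f)\big)\le D(\nu^*\|\mu^*)+2(M+1)^2k\lambda^2,
\]
and $D(\nu^*\|\mu^*)\le D(\nu\|\mu)$. Optimizing in $\lambda$ and using Kantorovich duality, as in \cite{BG}, we get
\begin{equation}\label{transport}
W(\nu^*,\mu^*)\le2(M+1)\sqrt{2k\,D(\nu\|\mu)} .
\end{equation}

We shall use the following published results, in which $\Gamma$ satisfies A1(i).

\begin{itemize}
\item[R1] \citep[Theorem C]{Austin}. For $\eps,r>0$ there are $C,\kappa_0>0$ such that, for every finite alphabet $B$, the following holds for all large $n$. Let $\mu$ be a law on $B^n$ with marginals $\mu_i$, and put $E:=\s_i H(\mu_i)-H(\mu)$, where $\s_i$ denotes $\sum_{i=1}^n$. Then $B^n$ has a partition into at most $Ce^{CE}$ cells, one of which has measure less than $\eps$, while every other cell $F$ has positive measure and satisfies
\[
\db\big(\nu,\mu(\cdot|F)\big)\le\frac{D\big(\nu\|\mu(\cdot|F)\big)}{\kappa_0n}+r\quad\text{for all laws }\nu\text{ on }B^n .
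\]
\item[R2] \citep{Conley}, applied to the shift of an i.i.d.\ uniform process. For every $(K,\eta)$ there are finitely many $(K,\eta)$-invariant sets $S_i$, called shapes, and random sets $C_i\subset\Gamma$, jointly a factor of an i.i.d.\ process, such that almost surely the tiles $tS_i$, $t\in C_i$, partition $\Gamma$. Any realization of this partition is called a tiling.
\item[R3] \citep[see][]{DFR}. For a stationary finite-valued process $U$, with $U_\Lambda:=(U_t)_{t\in\Lambda}$, the limit $h:=\lim_\Lambda H(U_\Lambda)/|\Lambda|$ exists. Moreover $H(U_\Lambda)\ge h|\Lambda|$ for every finite $\Lambda$.
\item[R4] (\citealp{Ornstein}; \citealp[Part III]{OW}). (a) A stationary finite-valued process $U$ is Bernoulli if, for every $\eps>0$, it has a stationary coupling with a factor $U^*$ of an i.i.d.\ process such that $P(U_t\ne U_t^*)\le\eps$. (b) A stationary process is Bernoulli if its $\sigma$-field is generated by an increasing sequence of Bernoulli factors.
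\end{itemize}

Two simple facts will be needed. First, fix the shapes $S_i$ and $\eps>0$. For any tiling with these shapes and any sufficiently invariant $\Lambda$, the tiles contained in $\Lambda$ cover at least $(1-\eps)|\Lambda|$ points. Indeed, the tile of $t$ lies in $\Lambda$ as soon as $tS_i^{-1}S_i\subset\Lambda$ for all $i$. Second, sufficiently invariant sets are arbitrarily large, since $(K,\frac12)$-invariance forces $K\subset\Lambda^{-1}\Lambda$.

In the lemmas, $U$ is a stationary process on $\Gamma$ with values in $A:=\{0,1\}^m$, and $\mu_\Lambda$ is the law of $U_\Lambda$. Unless stated otherwise, $\db$ on $A^\Lambda$ refers to letters in $A$. The first lemma is the sequential coupling of \cite{Marton}.

\begin{lemma}\label{seq}
Let $\Lambda$ be the disjoint union of nonempty sets $T_1,\dots,T_k$, and put $w_b:=|T_b|/|\Lambda|$. Let $(V_1,\dots,V_k)$ have law $\nu$ on $A^\Lambda=\prod_bA^{T_b}$, and let $\pi_b$ be a law on $A^{T_b}$. Then
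\[
\db\Big(\nu,\bigotimes_b\pi_b\Big)\le\sum_bw_b\,\E\,\db\big(\mathcal{L}(V_b|V_1,\dots,V_{b-1}),\pi_b\big),
\]
where $\mathcal{L}(\cdot|\cdot)$ denotes a conditional law.
\end{lemma}

\noindent\textbf{Proof.} Given the previous pairs, draw $(V_b,V_b^*)$ from an optimal coupling of $\mathcal{L}(V_b|V_1,\dots,V_{b-1})$ and $\pi_b$. Then $(V_b)$ has law $\nu$ and $(V_b^*)$ has law $\bigotimes_b\pi_b$.\cqfd

\begin{lemma}\label{labels}
For all $\eps,c_0>0$ there is $\kappa>0$ such that, for every sufficiently invariant $T$, there is a map $L$ on $A^T$, called the label, with the following properties. Write $\mu_T^l:=\mu_T(\cdot|L=l)$.
\begin{itemize}
\item[(i)] $H\big(L(U_T)\big)\le c_0|T|$.
\item[(ii)] For all $l$ outside a set of probability less than $\eps$, and all laws $\nu$ on $A^T$,
\[
\db(\nu,\mu_T^l)\le\frac{D(\nu\|\mu_T^l)}{\kappa|T|}+\eps .
\]
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.} Take $C,\kappa_0$ from R1 with $r=\eps/3$, and put $\beta:=c_0/(4C)$. By R2 and R3 we can fix a tiling whose shapes satisfy $H(U_{S_i})\le(h+\beta)|S_i|$. Let $s$ be the largest size of a shape.

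Divide $T$ into the tiles that it contains and the remaining single points. If $T$ is sufficiently invariant, then $|T|\ge s$ and there are at most $\beta|T|/\log|A|$ single points. Collect these pieces into groups, closing a group as soon as it has at least $s$ points and attaching any remainder to the last group. This gives a partition $G_1,\dots,G_n$ of $T$ with $s\le|G_i|\le3s$. By subadditivity of entropy and R3,
\[
\sum_{i=1}^nH(U_{G_i})-H(U_T)\le(h+\beta)|T|+\beta|T|-h|T|=2\beta|T| .
\]
Embed each $A^{G_i}$ in the fixed alphabet $B:=A^{3s}$. Since $n\ge|T|/(3s)$ is large, R1 applies to the law of $(U_{G_1},\dots,U_{G_n})$. Let $L$ indicate the cell. The number of cells is at most $Ce^{c_0|T|/2}$, which gives (i) for large $|T|$.

The proportion of points at which two elements of $A^T$ differ is at most three times the proportion of groups on which they differ. So every nonexceptional cell satisfies
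\[
\db(\nu,\mu_T^l)\le\frac{3D(\nu\|\mu_T^l)}{\kappa_0n}+\eps .
\]
This gives (ii) with $\kappa:=\kappa_0/(9s)$.\cqfd

A \emph{splitting of $\mu_\Lambda$ with cost at most $c$} is a family $(\nu_\omega)$ of laws on $A^\Lambda$, indexed by a finite probability space, such that
\[
\E\,\nu_\omega=\mu_\Lambda\qquad\text{and}\qquad\E\,D(\nu_\omega\|\mu_\Lambda)\le c|\Lambda| .
\]
Define
\[
\delta_\Lambda(c):=\sup\E\,\db(\nu_\omega,\nu'_\omega),\qquad\delta:=\lim_{c\downarrow0}\ \limsup_\Lambda\ \delta_\Lambda(c)\in[0,1],
\]
where the supremum is over all pairs of splittings with cost at most $c$ that are indexed by the same space. The condition $\delta=0$ is a form of Thouvenot's extremality \citep[see][Sections 9 and 12]{Austin}. We compare two splittings with each other, rather than one splitting with $\mu_\Lambda$, because a triangle inequality would otherwise cancel the factor $\frac12$ gained below.

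\begin{lemma}\label{key}
If $U$ is negatively associated, then $\delta=0$.
\end{lemma}

\noindent\textbf{Proof.} Fix $\eps\in(0,\frac12)$. Choose $c_0>0$ with $\limsup_T\delta_T(c_0)<\delta+\eps$, and take $\kappa$ from Lemma \ref{labels}. By R2 and R3 we can fix a tiling such that every tile $T$ carries a label as in Lemma \ref{labels} and satisfies
\begin{equation}\label{tiles}
\delta_T(c_0)\le\delta+\eps,\qquad H(U_T)\le(h+\kappa\eps)|T| .
\end{equation}
Let $s$ be the largest size of a tile and put $a:=ms+1$. These choices do not depend on the cost $c$ considered next.

Suppose first that $\Lambda$ is a union of tiles $T_1,\dots,T_k$, and put $w_b:=|T_b|/|\Lambda|$. For a law $\nu$ on $A^\Lambda$ with $\nu\ll\mu_\Lambda$, define $R\nu$ as follows. Draw a configuration from $\nu$, keep only its labels $(l_1,\dots,l_k)$, and then draw a new configuration from $\bigotimes_b\mu_{T_b}^{l_b}$.

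Let $(\nu_\omega)$ and $(\nu_\omega')$ be splittings of $\mu_\Lambda$ with cost at most $c$. We claim that
\begin{equation}\label{claim1}
\E\,\db(\nu_\omega,R\nu_\omega)\le3\eps+c/\kappa,
\end{equation}
and likewise for $\nu'_\omega$, and that
\begin{equation}\label{claim2}
\E\,\db(R\nu_\omega,R\nu'_\omega)\le\tfrac12(\delta+\eps)+4as\sqrt{2c}.
\end{equation}

\noindent\emph{Proof of (\ref{claim1}).} Given $\omega$, let $V=(V_1,\dots,V_k)$ have law $\nu_\omega$. Let $L_b$ be the label of $V_b$ and put $\mathbf{L}:=(L_1,\dots,L_k)$. The unconditional law of $V$ is $\mu_\Lambda$, so by R3,
\begin{equation}\label{ent}
H(V|\omega)=H(V)-\E\,D(\nu_\omega\|\mu_\Lambda)\ge(h-c)|\Lambda| .
\end{equation}
Put $\sigma_b:=\mathcal{L}(V_b|\omega,\mathbf{L},V_1,\dots,V_{b-1})$. Apply Lemma \ref{seq} conditionally on $(\omega,\mathbf{L})$ and use convexity. Then apply Lemma \ref{labels}(ii), bounding $\db$ by $1$ on the exceptional labels. This gives
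\[
\E\,\db(\nu_\omega,R\nu_\omega)\le\sum_bw_b\,\E\,\db\big(\sigma_b,\mu_{T_b}^{L_b}\big)\le2\eps+\frac{1}{\kappa|\Lambda|}\sum_b\E\,D\big(\sigma_b\|\mu_{T_b}^{L_b}\big).
\]
Since $\mu_{T_b}^{L_b}=\mathcal{L}(V_b|L_b)$, the chain rule shows that
\begin{align*}
\sum_b\E\,D\big(\sigma_b\|\mu_{T_b}^{L_b}\big)&=\sum_bH(V_b|L_b)-H(V|\omega,\mathbf{L})\\
&=\sum_bH(V_b)-H(V|\omega)-\Big(\sum_bH(L_b)-H(\mathbf{L}|\omega)\Big).
\end{align*}
The last bracket is nonnegative. By (\ref{tiles}) and (\ref{ent}), the whole expression is at most $(\kappa\eps+c)|\Lambda|$. This proves (\ref{claim1}).\medskip

\noindent\emph{Proof of (\ref{claim2}).} Regard each block $U_{T_b}$ as a single letter in $\{0,1\}^{ms}$, adding zeros if necessary. These $k$ letters are negatively associated, so (\ref{transport}) applies, with whole tiles being erased. By the triangle inequality, Jensen's inequality and $k\le|\Lambda|$,
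\begin{equation}\label{erased}
\E\,W\big(\nu_\omega^*,(\nu_\omega')^*\big)\le4a\sqrt{2kc|\Lambda|}\le4a\sqrt{2c}\,|\Lambda| .
\end{equation}
For each $\omega$, take an optimal coupling of the two erased words, and fill in the erased letters of each word according to their conditional law. We obtain $(V,I,V',I')$ with the following properties. Given $\omega$, the word $V$ has law $\nu_\omega$, and $I$ is uniform and independent of $V$. The same holds for $(V',I')$ with $\nu'_\omega$. Let $\theta_b$ be the unconditional probability that $V^I$ and $(V')^{I'}$ differ at position $b$. Since $w_b\le s/|\Lambda|$, (\ref{erased}) gives
\begin{equation}\label{theta}
\sum_bw_b\theta_b\le4as\sqrt{2c}.
\end{equation}

Let $L_b,L_b'$ be the labels of $V_b,V_b'$, and put $\rho_b(l,l'):=\db(\mu_{T_b}^l,\mu_{T_b}^{l'})\in[0,1]$. Given $\omega$ and all the labels, couple $\mu_{T_b}^{L_b}$ and $\mu_{T_b}^{L_b'}$ optimally, independently for different $b$. Given $\omega$, this is a coupling of $R\nu_\omega$ and $R\nu_\omega'$. Hence
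\begin{equation}\label{rho}
\E\,\db(R\nu_\omega,R\nu'_\omega)\le\sum_bw_b\,\E\,\rho_b(L_b,L_b').
\end{equation}

Fix $b$ and consider three cases. The event that the erased words differ at $b$ contributes at most $\theta_b$ to $\E\,\rho_b(L_b,L_b')$. If they have the same nonblank letter at $b$, then $L_b=L_b'$ and the contribution is zero. In the remaining case both letters are blank. Put
\[
\pi(l,l'):=2\,P(b\notin I,\ b\notin I',\ L_b=l,\ L_b'=l'),
\]
and let $p$ be the law of the label under $\mu_{T_b}$. Unconditionally, $V$ has law $\mu_\Lambda$ and is independent of $I$, so $P(b\notin I,\ L_b=l)=p(l)/2$. The same is true for the primed variables. Thus both marginals $\pi_1,\pi_2$ of $\pi$ are bounded by $p$.

If $\pi$ has total mass $1-v$, set
\[
\tilde\pi:=\pi+v^{-1}(p-\pi_1)\otimes(p-\pi_2),
\]
with $\tilde\pi:=\pi$ when $v=0$. Then $\tilde\pi\ge\pi$, and $\tilde\pi$ is a probability measure with both marginals equal to $p$. Under $\tilde\pi$, the families $(\mu_{T_b}^l)$ and $(\mu_{T_b}^{l'})$ are two splittings of $\mu_{T_b}$. Their cost is at most $c_0$, because
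\[
\sum_lp(l)\,D(\mu_{T_b}^l\|\mu_{T_b})=H(p)\le c_0|T_b| .
\]
The third case therefore contributes
\[
\tfrac12\sum_{l,l'}\pi(l,l')\rho_b(l,l')\le\tfrac12\sum_{l,l'}\tilde\pi(l,l')\rho_b(l,l')\le\tfrac12\,\delta_{T_b}(c_0)\le\tfrac12(\delta+\eps).
\]
Together with (\ref{theta}) and (\ref{rho}), this proves (\ref{claim2}).\medskip

By (\ref{claim1}) and (\ref{claim2}), every finite union of tiles $\Lambda'$ satisfies
\[
\delta_{\Lambda'}(c)\le\tfrac12(\delta+\eps)+6\eps+2c/\kappa+4as\sqrt{2c}.
\]
A sufficiently invariant set $\Lambda$ contains such a union with $|\Lambda'|\ge(1-\eps)|\Lambda|\ge|\Lambda|/2$. A splitting of $\mu_\Lambda$ with cost at most $c$ restricts to a splitting of $\mu_{\Lambda'}$ with cost at most $2c$, and every coupling of two restrictions extends to $\Lambda$. Hence $\delta_\Lambda(c)\le\delta_{\Lambda'}(2c)+\eps$.

Taking $\limsup_\Lambda$ and then letting $c\downarrow0$, we find $\delta\le\delta/2+8\eps$. Since $\eps$ is arbitrary, $\delta=0$.\cqfd

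\begin{lemma}\label{abi}
Suppose that $\delta=0$.
\begin{itemize}
\item[(i)] For every $\eps>0$ there is $(K,\eta)$ such that $\db\big(\mu_\Lambda,\bigotimes_b\mu_{Q_b}\big)\le\eps$ whenever $\Lambda$ is a disjoint union of $(K,\eta)$-invariant sets $Q_1,\dots,Q_k$.
\item[(ii)] The process $U$ is Bernoulli.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.} Choose $c>0$ and then $(K,\eta)$ so that every $(K,\eta)$-invariant $Q$ satisfies $\delta_Q(c)\le\eps/2$ and $H(U_Q)\le(h+c\eps/2)|Q|$. Put $w_b:=|Q_b|/|\Lambda|$. The conditional laws $\mathcal{L}(U_{Q_b}|U_{Q_1},\dots,U_{Q_{b-1}})$ form a splitting of $\mu_{Q_b}$ with cost
\[
c_b:=\frac{H(U_{Q_b})-H(U_{Q_b}|U_{Q_1},\dots,U_{Q_{b-1}})}{|Q_b|}.
\]
By the chain rule and R3,
\[
\sum_bw_bc_b=\frac{\sum_bH(U_{Q_b})-H(U_\Lambda)}{|\Lambda|}\le\frac{c\eps}{2}.
\]
So the indices with $c_b>c$ have total weight at most $\eps/2$. For every other index, comparison with the constant splitting $\mu_{Q_b}$ shows that the expected distance in Lemma \ref{seq} is at most $\delta_{Q_b}(c)\le\eps/2$. This proves (i).

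For (ii), take the random tiling of R2 for this pair $(K,\eta)$. Independently of it, take independent variables $\xi_t^i$ with law $\mu_{S_i}$, for all $t\in\Gamma$ and all $i$. Set $U^*_{ts}:=\xi_t^i(s)$ for $t\in C_i$ and $s\in S_i$. Then $U^*$ is a factor of an i.i.d.\ process. Given the tiling, its restrictions to the tiles $T$ are independent with laws $\mu_T$.

Apply (i) to the tiles contained in $\Lambda$ and average over the tiling. For sufficiently invariant $\Lambda$, we get a coupling of $U$ and $U^*$ with
\[
\frac1{|\Lambda|}\sum_{t\in\Lambda}P(U_t\ne U_t^*)\le2\eps .
\]
Average the law of $(U_{ts},U^*_{ts})_{s\in\Gamma}$ over $t\in\Lambda$, and take a weak limit point as $\Lambda$ becomes invariant. The limit is a stationary coupling with $P(U_t\ne U_t^*)\le2\eps$. Now apply R4(a).\cqfd

\noindent\textbf{Proof of Theorem \ref{main}.} Let $(j_i,q_i)_{i\ge1}$ enumerate all pairs formed by an index of the basis and a rational number. Put
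\[
U_t^{(m)}:=\big(\mathbf{1}_{\{Z_t^{j_i}>q_i\}}\big)_{1\le i\le m}\in\{0,1\}^m .
\]
This is a nondecreasing function of finitely many coordinates of $Z_t$. So $U^{(m)}$ is stationary and negatively associated, and it is Bernoulli by Lemmas \ref{key} and \ref{abi}. The $\sigma$-fields $\sigma(U_t^{(m)})$ increase with $m$ and generate $\sigma(Z_t)$. Hence $Z$ is Bernoulli by R4(b).\cqfd

\noindent\textbf{Proof of Corollary \ref{blocks}.} The space $\mathcal{E}$ is separable and the variables $U_t^{(m)}$ generate $\sigma(Z_t)$. So there are an integer $m$ and a map $\zeta:\{0,1\}^m\to\mathcal{E}$ such that $U:=U^{(m)}$ satisfies
\begin{equation}\label{quant}
\E\min\big(\|Z_t-\zeta(U_t)\|,1\big)\le\eps/3 .
\end{equation}
Apply Lemmas \ref{key} and \ref{abi}(i) with $\eps/3$. On an enlarged space we obtain independent blocks $U^*_{Q_b}$ with laws $\mu_{Q_b}$ such that
\[
\frac1{|\Lambda|}\sum_{t\in\Lambda}P(U_t\ne U_t^*)\le\eps/3 .
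\]
Given all these variables, draw the blocks $Z^*_{Q_b}$ independently from the laws $\mathcal{L}(Z_{Q_b}|U_{Q_b}=u)$ at $u=U^*_{Q_b}$. They are then independent, have the required laws, and $(Z_t^*,U_t^*)$ satisfies (\ref{quant}). The triangle inequality gives
\[
\E\min\big(\|Z_t-Z_t^*\|,1\big)\le2\eps/3+P(U_t\ne U_t^*),
\]
and it remains to average over $t\in\Lambda$.\cqfd

\noindent\textbf{Proof of Proposition \ref{propPA}.} The last two proofs use A2 only to obtain $\delta=0$ for each $U=U^{(m)}$. We prove this under A3, in which case $U$ is associated.

Fix $\eps>0$. For $x\in A^\Lambda$, let $S(x)$ be the number of ones in $x$ minus its $\mu_\Lambda$-mean, so that $S\le m|\Lambda|$. By A3(ii) there is $\tau>0$ such that $\mu_\Lambda(S\ge m\eps|\Lambda|)\le me^{-\tau|\Lambda|}$ for sufficiently invariant $\Lambda$. With $\lambda:=\tau/(2m)$, it follows that
\[
\mu_\Lambda(e^{2\lambda S})\le(1+m)\,e^{2\lambda m\eps|\Lambda|}.
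\]
Let $f$ have $\mu_\Lambda$-mean zero and change by at most $1$ when one letter is changed. Both $S+f$ and $S-f$ are nondecreasing. By Jensen's inequality and association,
\[
\mu_\Lambda\big(e^{\lambda(S+f)}\big)\le\mu_\Lambda\big(e^{\lambda(S+f)}\big)\,\mu_\Lambda\big(e^{\lambda(S-f)}\big)\le\mu_\Lambda(e^{2\lambda S}).
\]
The entropy inequality and Kantorovich duality now give, for every law $\nu$ on $A^\Lambda$,
\[
W(\nu,\mu_\Lambda)+\nu(S)\le\frac{D(\nu\|\mu_\Lambda)+\log(1+m)}{\lambda}+2m\eps|\Lambda| .
\]
When this is averaged over a splitting, the term $\nu(S)$ disappears. By the triangle inequality, $\limsup_\Lambda\delta_\Lambda(c)\le2c/\lambda+4m\eps$. Letting $c\downarrow0$ and then $\eps\downarrow0$ gives $\delta=0$.\cqfd

\end{document}
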